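# Faster Control Can Lower the Optimal Payoff: Sharp Limits for Memoryless Pendulum Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truly Deterministic Policy Optimization trains memoryless feedback policies on frequency-domain rewards and at high control frequencies. We determine how far these two capabilities can be combined on a pendulum with time-step $h$, for any training method. We consider deterministic policies whose rollouts respect a torque limit. Let $\tau=\log(1/h)/L$ for $L$-Lipschitz policies, and let $\tau=1/(hL^2)$ for two-hidden-layer tanh networks of any width whose layer norms, each counted as at least one, have product at most $L$. For an explicit two-tone target and a fixed initial state, the best spectral loss has order $\min\{1,\tau\}^5$ whenever $h$ is small and $\tau\ge h^{1/5}$. For tanh networks, the optimal loss therefore grows as the fifth power of the control frequency until it saturates. The same threshold governs general targets. For small $\tau$, every signal reachable from a fixed initial state can be approximated. For large $\tau$, no finite spectrum with a missing fundamental can be approximated over two or more periods.

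---

A learned controller is limited by three things: the accuracy of its gradient estimates, the optimizer that uses them, and the behaviors that its policy class can express. Saleh, Ghaffari, Bretl, and West [1] address the first two with Truly Deterministic Policy Optimization (TDPO). They train a tanh network to make a pendulum oscillate in one frequency band, using a reward on the Fourier transform of the whole trajectory. They also train a robotic leg at 4 kHz. Their discussion of *soft horizon scalability* offers the intuition that shorter time-steps should only help the optimal policy, and attributes the observed deterioration to gradient variance.

One may therefore hope that a good enough optimizer could shape arbitrary spectra at arbitrary control frequencies. We show that the third limitation prevents this. At a fixed bound on the policy's sensitivity, the optimum itself can deteriorate as control becomes faster.

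Earlier analyses of control frequency mostly concern the difficulty of learning with short steps [2, 3] or the loss from holding actions over long ones [4, 5]. Memoryless policies are also known to be suboptimal for some trajectory-level objectives in finite MDPs [6]. That argument does not settle the continuous case, where a trajectory need never revisit a state exactly.

The closest work concerns discretized flows. Dupont et al. [7] and Ott et al. [8] observe that coarse steps let trajectories cross, which flows cannot do. Neishtadt [9] shows that analytic near-identity maps are exponentially close to flows. Fiedler and Scheurle [10] view discretization as rapid forcing that can produce exponentially thin chaos. Our lower bounds combine Neishtadt's approximation with planar topology. The main technical work is a matching construction, which amplifies the tiny effect of sampling until it decides the route of the trajectory. We know of no earlier matching bounds for this problem.

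This paper studies a single joint under memoryless deterministic feedback. We contribute (1) matching bounds on the optimal loss in terms of sensitivity and control frequency; (2) an obstruction for a broad family of spectra; and (3) a construction showing that sensitivity of order $\log(1/h)$, or $h^{-1/2}$ for tanh networks, suffices for any reachable signal from a fixed initial state.

## 1 Background

**Environment preliminaries.** Fix the duration $T=2\pi$, a gravity constant $\kappa\ge0$, and a torque limit $U>\kappa$. Let $h=T/N$ and $t_n=nh$. The state $s=(x,v)\in\mathbb R^2$ holds the angle and its velocity. A policy $u:\mathbb R^2\to\mathbb R$ drives the semi-implicit Euler pendulum

$$
v_{n+1}=v_n+h\big(u(s_n)-\kappa\sin x_n\big),\qquad x_{n+1}=x_n+hv_{n+1}. \tag{1}
$$

A rollout is *feasible* if $|u(s_n)|\le U$ for $0\le n<N$.

**Policy classes.** For $L\ge1$, the *Lipschitz class* contains all $L$-Lipschitz policies. The *tanh class* has the depth and activation used in [1]:

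$$
u(s)=W_3\tanh\big(W_2\tanh(W_1s+b_1)+b_2\big)+b_3,\qquad \prod_{i=1}^3\max\{1,\|W_i\|\}\le L .
$$

Here $\|\cdot\|$ is the largest absolute row sum. Widths and biases are unrestricted. The *crossing time* of a class is

$$
\tau=\frac{\log(1/h)}{L}\quad\text{(Lipschitz)},\qquad\qquad \tau=\frac1{hL^2}\quad\text{(tanh)}. \tag{2}
$$

**Non-local rewards.** For a target signal $y$, define the tracking error and the spectral loss by

$$
\mathcal E_y=\frac1N\sum_{n<N}\big(x_n-y(t_n)\big)^2,\qquad 
\mathcal L_y=\sum_{k<N}\big(|\hat x_k|-|\hat y_k|\big)^2,
$$

where $\hat x_k=N^{-1}\sum_{n<N}x_ne^{-\mathrm ikt_n}$, and likewise for $y$. The frequency-domain payoff is $-\mathcal L_y$. If $y$ is a trigonometric polynomial of degree below $N/2$, Parseval's identity gives

$$
\mathcal L_y=\min_{y'}\mathcal E_{y'}, \tag{3}
$$

where $y'$ ranges over real trigonometric polynomials with the same coefficient magnitudes as $y$.

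**Admissible signals.** The phase curve of $y$ is $z=(y,\dot y)$. A smooth signal on $[0,T]$ is *admissible* if:

- $z(0)=s_0$, $\ \dot z\neq0$, and $|\ddot y+\kappa\sin y|<U$.
- $z$ is injective except at finitely many *crossings*. Each is visited exactly twice, at interior times, with nonzero velocity and opposite nonzero accelerations.

We also allow $z(T)=z(0)$ when $y$ extends to a smooth $T$-periodic signal.

**Mathematical notations.** The positive constants $c,C$, and those in $O(\cdot)$, may depend on $\kappa$, $U$, and the target. They never depend on $h$, $L$, or the network widths.

## 2 The Optimal Payoff at a Given Control Frequency

The following theorem gives the best loss that any optimizer can reach, up to constant factors. Its proof is in the Appendix.

**Theorem 2.1.** *Let $y$ be admissible with at least one crossing. There are $c,C,h_0>0$ such that, for either policy class, all $h\le h_0$, and all $L\ge1$ with $\tau\ge h^{1/5}$,*

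$$
c\min\{1,\tau\}^5\ \le\ \inf_u\mathcal E_y\ \le\ C\min\{1,\tau\}^5 .
$$

*The infimum is over policies in the class whose rollout from $s_0$ is feasible. For $y(t)=\sin t+\sin2t$, $\ s_0=(0,3)$, and $U>\kappa+5$, the same bounds hold for $\inf_u\mathcal L_y$.*

**Corollary 2.2.** *In this two-tone environment, let $L$ be sufficiently large. The optimal spectral loss of the tanh class has order $(hL^2)^{-5}$ for $L^{5/3}\le1/h\le L^2$. It has order one at every higher control frequency.*

*Proof.* By (2), the condition $h^{1/5}\le\tau\le1$ is equivalent to $L^{5/3}\le1/h\le L^2$. Apply Theorem 2.1. ∎

By comparison, a controller with a clock can apply the torque $\ddot y(t_n)+\kappa\sin y(t_n)$ and obtain loss $O(h^2)$.

### 2.1 On the Interpretation of the Crossing Time

At a crossing, the target needs two different torques at nearly the same state. Since samples are about $h$ apart, one might expect that $L$ must have order $1/h$.

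Much less suffices. The policy can merge both passes onto one line of constant velocity, with their samples interleaved. The position within the sampling grid then records which pass is under way. A tiny position-dependent torque reads this bit, and an unstable stretch amplifies it.

A Lipschitz policy can read the bit with strength polynomial in $h$. A tanh network can do so only with strength $e^{-\Theta(1/(hL))}$. Amplification proceeds at rate $L$, which gives the two times in (2). Sharing a line for time $\tau$ displaces the angle by order $\tau^2$, so the squared error integrates to order $\tau^5$.

## 3 The Threshold for General Non-Local Rewards

The crossing time also decides which general targets are within reach.

**Theorem 3.1.** *The following hold for either policy class.*

*(a) Let $y$ be a nonconstant trigonometric polynomial, and let $k_0$ be the greatest common divisor of its positive frequencies. Suppose that $k_0\ge2$ and that $k_0$ is not itself one of these frequencies. There are $\delta,\tau_1,h_1>0$ such that, if $\tau\ge\tau_1$ and $h\le h_1$, every feasible rollout from every initial state has $\mathcal L_y\ge\delta$.*

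*(b) Let $y$ solve $\ddot y=-\kappa\sin y+a(t)$ from $s_0$, where $a$ is measurable and $|a|\le U$. For every $\epsilon>0$ there are $\tau_\epsilon,h_\epsilon>0$ such that, if $\tau\le\tau_\epsilon$ and $h\le h_\epsilon$, some policy in the class has a feasible rollout from $s_0$ with $\max_{n<N}|x_n-y(t_n)|\le\epsilon$.*

In part (a), $k_0\ge2$ says that the episode covers at least two periods. An example is any target with frequencies $4$ and $6$. By part (b), memoryless policies approach the continuous-time open-loop optimum of any reward that is continuous in the uniform norm of the angle signal.

When a target in (a) is reachable, the sensitivity needed for a small fixed loss is therefore $\Theta(\log(1/h))$ in the Lipschitz class and $\Theta(h^{-1/2})$ in the tanh class.

## 4 Discussion

The single-band targets of [1] can be met by a simple closed phase curve, so our obstruction does not apply to them. Adding a second tone can change the problem. The resulting loss cannot be removed by better gradients, more samples, or wider layers under the same norm bound. It can be removed by letting the weights grow with the control frequency or by giving the policy a clock. Whether the upper bounds hold for random initial states or bounded widths remains open.

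## A Theoretical Proofs and Derivations

Lemmas A.1 and A.2 give the lower bound, Proposition A.3. Lemmas A.4 and A.6 give the upper bound, Proposition A.5. Sections A.5 and A.6 deduce the two theorems, and Section A.7 discusses the assumptions. Throughout, $h$ is sufficiently small.

### A.1 Bounding the Distance to a Planar Flow

**Lemma A.1.** *Fix a square $\Omega$. Suppose that $\tau\ge h^{1/5}$ and that $\Omega$ contains the unit neighborhood of a feasible rollout. There is a Lipschitz vector field $X$ on the plane, with flow $\Phi^t$, such that*

$$
|\Phi^t(s_n)-s_{n+\lfloor t/h\rfloor}|\le h^{1/3}\qquad(0\le t\le c\tau,\quad t_n+t<T).
$$

*On $\Omega$, the first component of $X$ is $v+O(1/\tau)$. The constants may depend on $\Omega$.*

*Proof.* Write (1) as $s\mapsto s+\Delta(s)$.

For the Lipschitz class, clip $u$ to $[-U,U]$, which does not change the rollout. The field $X=\Delta/h$ is $CL$-Lipschitz and bounded on $\Omega$. The one-step error is $O(Lh^2)$, so the error after time $t$ is $O(he^{CLt})$. Both claims follow.

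For the tanh class we use Neishtadt's approximation [9], following the proof of Gelfreich and Vieiro [11]. Put $B=\max\{1,\|W_3\|\}$ and

$$\varrho=\big(4\max\{1,\|W_1\|\}\max\{1,\|W_2\|\}\big)^{-1}.$$

Let $\Omega_r$ be the complex $r$-neighborhood of $\Omega$ in the maximum norm. If $|\operatorname{Im}w|\le1/2$, then $|\tanh w|\le1$ and $|\operatorname{Im}\tanh w|\le2|\operatorname{Im}w|$. Feasibility gives $|b_3|\le U+B$. Hence $\Delta$ is holomorphic on $\Omega_\varrho$ and bounded there by $\varepsilon:=ChB$. Set

$$m=\lfloor\varrho/(18\varepsilon)\rfloor\ge c/(hL).$$

This is large, since $\tau\ge h^{1/5}$ means $hL\le h^{2/5}$.

For complex $|\mu|\le3$, let $D_\mu g=g\circ(\mathrm{id}+\mu\Delta)-g$. Apply Cauchy's estimate to $w\mapsto g(s+w\Delta(s))$ on $|w|\le9$. For $r\le\varrho$, this gives

$$\sup_{\Omega_{r-9\varepsilon}}|D_\mu g|\le\tfrac12\sup_{\Omega_r}|g|.$$

Therefore the field

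$$
Y_\mu=\sum_{j=1}^m\frac{(-1)^{j-1}}jD_\mu^j\,\mathrm{id}
$$

is bounded by $6\varepsilon$ on $\Omega_{\varrho/2}$.

The operator $1+D_\mu$ is multiplicative and $D_\mu=O(\mu)$. As a formal series in $\mu$, its logarithm is thus a vector field with time-one map $\mathrm{id}+\mu\Delta$. The field $Y_\mu$ agrees with it through order $m$. On $\Omega$, the difference between the time-one map of $Y_\mu$ and $\mathrm{id}+\mu\Delta$ is therefore holomorphic in $\mu$, is at most $9\varepsilon$, and vanishes to order $m+1$. By Schwarz's lemma, it is at most $9\varepsilon3^{-m}$ at $\mu=1$.

Take $X=Y_1/h$ on $\Omega$, extended by projection onto $\Omega$. It is $CL$-Lipschitz by Cauchy's estimate. The error at sample times is $O(e^{CLt-c/(hL)})$, and the flow moves by $O(h^{2/5})$ between samples. This proves the first claim. Finally, on $\Omega$,

$$|X-\Delta/h|\le ChLB+CB3^{-m}\le ChL^2,$$

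and the first component of $\Delta/h$ is $v+O(hB)$. ∎

### A.2 Steps to Bound the Loss from Below

**Lemma A.2.** *If $y\in C^2$ and a feasible rollout has $\mathcal E_y\le1$, then $\max_{n<N}|s_n-z(t_n)|\le C(\mathcal E_y^{1/5}+h)$.*

*Proof.* Let $(e,e')=s_n-z(t_n)$. Take a stretch of samples on one side of $n$, of duration $r$ comparable to $\mathcal E_y^{1/5}+h$. Accelerations are bounded, so on this stretch

$$x_{n+j}-y(t_{n+j})=e+jhe'+O(r^2).$$

Averaging squares gives $e^2+r^2e'^2\le C(\mathcal E_y/r+r^4)\le Cr^4$. ∎

**Proposition A.3.** *Suppose that the phase curve of $y\in C^3$ visits a point $p$ at two interior times, with linearly independent derivatives $\dot z_1,\dot z_2$. If $\tau\ge h^{1/5}$, every feasible rollout has $\mathcal E_y\ge c\min\{1,\tau\}^5$. The constants are uniform over a $C^3$-neighborhood of $y$.*

*Proof.* Let $r=\eta\min\{1,\tau\}$ for a small constant $\eta$, and suppose that $\mathcal E_y^{1/5}\le\eta r$. Lemmas A.1 and A.2 give two trajectories of one Lipschitz field satisfying

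$$
\gamma_i(\sigma)=p+\sigma\dot z_i+e_i(\sigma)\qquad(|\sigma|\le r),
$$

where $|e_i|\le C(r^2+\eta r+h^{1/3})\le C\eta r$.

Since the $\dot z_i$ are independent, Brouwer's theorem gives a solution of

$$\sigma_1\dot z_1-\sigma_2\dot z_2=e_2(\sigma_2)-e_1(\sigma_1)$$

with $|\sigma_i|\le r/2$. Thus $\gamma_1(\sigma_1)=\gamma_2(\sigma_2)$. By uniqueness of trajectories, $\gamma_1(\sigma_1+r/2)=\gamma_2(\sigma_2+r/2)$. Subtracting gives $|\dot z_1-\dot z_2|\le C\eta$, which is false for small $\eta$.

The intersection persists under small perturbations of $y$ by the implicit function theorem. This gives uniformity. ∎

### A.3 Representing Smooth Functions by Tanh Units

The logistic law is a scale mixture of centered Gaussians [12]. Hence there is a rotation-invariant random vector $Z\in\mathbb R^2$ whose coordinates have distribution function $(1+\tanh)/2$. For a gain $G>0$, define

$$S\varphi(s)=\mathbb E\,\varphi(s+Z/G).$$

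We use three properties:

- $\mathbb P(|Z|>t)\le4e^{-t}$.
- $|S\varphi-\varphi|\le CG^{-2}\sup|D^2\varphi|$.
- $S$ divides the Fourier transform by $\lambda(|\xi|/G)$, where $\lambda(r)=\sinh(\pi r/2)/(\pi r/2)$.

A *mixture of mass $M$* is an integral of units $\tanh(G(\langle\mathbf e,s\rangle-b))$, with $|\mathbf e|=1$, against a signed measure of total variation at most $M$. The next lemma is a quantitative form of the Radon representation in [13].

**Lemma A.4.** *If $\varphi$ is a real Schwartz function, then $S\varphi$ is a mixture of mass*

$$C\sup_{|\mathbf e|=1}\big\|r|r|\hat\varphi(r\mathbf e)\big\|_{H^1(\mathbb R)}.$$

*The same mass suffices for every translate and dilate of $\varphi$. In particular, it is $O(1)$ if $\varphi$ has bounded $C^3$ norm and support in a fixed disc.*

*Proof.* Fourier inversion in polar coordinates gives $\varphi(s)=\int\varphi_{\mathbf e}(\langle\mathbf e,s\rangle)\,d\mathbf e$, where

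$$\varphi_{\mathbf e}(b)=\frac1{8\pi^2}\int_{\mathbb R}|r|\hat\varphi(r\mathbf e)e^{\mathrm irb}\,dr.$$

Cauchy–Schwarz and Plancherel bound $\|\varphi_{\mathbf e}'\|_1$ by the stated quantity. Since $\varphi_{\mathbf e}$ vanishes at infinity,

$$\varphi_{\mathbf e}(w)=\tfrac12\int\operatorname{sgn}(w-b)\varphi_{\mathbf e}'(b)\,db.$$

Translations and dilations preserve the mass of this representation by signs. Finally, $S$ maps $\operatorname{sgn}(\langle\mathbf e,s\rangle-b)$ to $\tanh(G(\langle\mathbf e,s\rangle-b))$. ∎

### A.4 Constructing the Policy

**Proposition A.5.** *For admissible $y$ there is $\tau_0>0$ with the following property. If $h^{1/5}\le\tau\le\tau_0$, either class contains a policy with a feasible rollout from $s_0$ such that*

$$\max_{n<N}|x_n-y(t_n)|\le C\tau^2,\qquad \mathcal E_y\le C\tau^5.$$

The proof occupies this section. It uses a line that first attracts and then repels, as in canard dynamics [14]. It ends by perturbing an approximate orbit into an exact one, in the spirit of closing lemmas [15].

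**Parameters.** Set $G=L/C_1$ and $\ell=MC_1^2\tau$. We choose $C_1\ge1$ first, then $M$ large, and then $\tau_0$ and $h$ small. The implicit constants below do not depend on $C_1$ or $M$. By (2),

$$
h\le\ell^5,\qquad hG\le\ell,\qquad G\ell\ge M\log(1/h).
$$

In the tanh case we also have

$$
G\ell=\frac{M}{hG},\qquad (G\ell)^{-2}\le\ell^4. \tag{4}
$$

Call a quantity *negligible* if it is $O(e^{-cG\ell})$. For large $M$, it remains negligible after division by a fixed power of $h$. We write $o(1)$ for quantities that vanish as $\ell,h\to0$.

**Step 1: a discontinuous feedback law.** Extend $y$ slightly beyond $[0,T]$, periodically if its curve is closed. Let the crossings be $p_k=(\bar x_k,\bar v_k)$, with accelerations $\pm\alpha_k$, where $\alpha_k>0$. Define

$$P_k=\operatorname{sgn}(\bar v_k)(x-\bar x_k),\qquad Q_k=v-\bar v_k.$$

At time $\sigma$ after a visit to $p_k$, the curve has

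$$P_k=|\bar v_k|\sigma+O(\sigma^2),\qquad Q_k=\pm\alpha_k\sigma+O(\sigma^2).$$

Thus $\operatorname{sgn}(P_kQ_k)$ identifies the pass. On each pass, the acceleration is a smooth function of $x$, and we take the half-sum and half-difference of these two functions. Near any other point of the curve, the acceleration is a smooth function of the state.

A partition of unity gives $A,B_k\in C_c^\infty$ such that, away from crossing times,

$$
\ddot y=A(z)+\sum_kB_k(z)\operatorname{sgn}P_k(z)\operatorname{sgn}Q_k(z). \tag{5}
$$

Here $A(p_k)=0$ and $B_k(p_k)=\alpha_k$. The $B_k$ have small disjoint supports around the $p_k$.

Fix an even $\zeta\in C_c^\infty(-2,2)$ with values in $[0,1]$, equal to $1$ on $[-1,1]$. Fix $0<\eta\le1/8$ such that $(1+\eta)\alpha_k+\kappa|\sin\bar x_k|<U$ for all $k$. For widths $\ell_k\in[\ell,2\ell]$, to be chosen later, put

$$
\zeta_k=\zeta\Big(\frac{P_k}{|\bar v_k|\ell_k}\Big)\zeta\Big(\frac{Q_k}{10\alpha_k\ell_k}\Big),\qquad
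A^\circ=A\Big(1-\sum_k\zeta_k\Big),\qquad B_k^\circ=B_k+\eta\alpha_k\zeta_k .
$$

**Step 2: the base policy.** Eight tanh units approximate a triple product:

$$
\Psi(b,p,q)=-\frac1{16\delta^3}\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\tanh\big(\delta(\epsilon_1b+\epsilon_2p+\epsilon_3q)\big).
$$

This function is odd in each variable, and $\partial_b\partial_p\partial_q\Psi=1+O(\delta^2)$ on bounded sets. Fix $\delta$ so that this derivative lies in $[1/2,2]$ on a cube large enough for all arguments below. Then $\psi(b)=\Psi(b,1,1)$ is smoothly invertible there, and

$$
bp/2\le\partial_q\Psi(b,p,q)\le2bp\qquad(b,p\ge0). \tag{6}
$$

Fix $V>\sup|A|+\kappa$ and $\chi\in C_c^\infty$ equal to $1$ near the curve. Let

$$
\tilde A=\chi\operatorname{artanh}\frac{A^\circ+\kappa\sin x}{V},\qquad \tilde B_k=\psi^{-1}(B_k^\circ).
$$

The base policy is

$$
u_0=V\tanh a+\sum_k\Psi\big(b_k,\tanh GP_k,\tanh GQ_k\big). \tag{7}
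$$

In the Lipschitz case, take $a=\tilde A$ and $b_k=\tilde B_k$.

In the tanh case, gravity must be cancelled to negligible error near the crossings. The function $g(x)=\operatorname{artanh}(\kappa\sin x/V)$ is analytic and periodic. Multiplying its $j$th Fourier coefficient by $\lambda(j/G)$ gives a function $g^\flat$ with $Sg^\flat=g$ and $\|g^\flat-g\|_{C^3}=O(G^{-2})$. Take

$$a=S\big(\tilde A+\chi(g^\flat-g)\big),\qquad b_k=S\tilde B_k.$$

By (4), these differ from $\tilde A,\tilde B_k$ by $O(\ell^4)$.

Each of $\tilde A,\tilde B_k$ is a fixed smooth function plus finitely many bumps of width $O(\ell)$. These bumps have bounded $C^3$ norm after rescaling to unit width. By Lemma A.4, $a$ and $b_k$ are mixtures of mass $O(1)$.

In both cases $u_0$ is bounded and $O(G)$-Lipschitz. Since $hG$ is small, its closed-loop map is a homeomorphism. Its forward and backward orbits depend continuously on the starting point and the $\ell_k$.

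The acceleration $f=u_0-\kappa\sin x$ has two properties.

**(F1)** Suppose that $t$ is at least $\frac52\ell_k$ from both visits to each $p_k$, and that $|s-z(t)|\le\ell^2$. Then

$$|f(s)-\ddot y(t)|\le C|s-z(t)|+C\ell^4.$$

Indeed, all $\zeta_k(s)$ vanish. Near the support of $B_k$, both $|P_k|$ and $|Q_k|$ are at least $c\ell$. The two tanh factors therefore equal the signs in (5) up to negligible errors.

**(F2)** On the region $|P_k|\le4|\bar v_k|\ell_k$, $\ |Q_k|\le5\alpha_k\ell_k$,

$$
f=\Psi(b_k,\tanh GP_k,\tanh GQ_k)+\rho,\qquad b_k=\beta_k\Big(\frac{P_k}{|\bar v_k|\ell_k}\Big)+O(\ell),
$$

where $\beta_k=\psi^{-1}(\alpha_k(1+\eta\zeta))$ and $\rho=O(\ell)$. Moreover, $\rho$ is negligible when $|P_k|\le|\bar v_k|\ell_k/2$.

The first claims follow from the values of $A$ and $B_k$ at $p_k$. For the last, $A^\circ$ and all other $B^\circ_{k'}$ vanish within distance $c\ell$ of such a state. In the tanh case, use $Sg^\flat=g$ and the tail bound for $Z$.

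**Step 3: merging onto a line.** Consider a visit to $p_k$ at time $t^*$ with acceleration $\pm\alpha_k$. Label the samples of an orbit of $u_0$ by a variable $\sigma$ that increases by $h$ per step.

- An *incoming* orbit is within $O(\ell^3)$ of $z(t^*+\sigma)$ at some $\sigma=-3\ell_k+O(h)$. We follow it forward, and set $r=-\sigma$ and $w=\mp Q_k$.
- An *outgoing* orbit satisfies the same condition at some $\sigma=3\ell_k+O(h)$. We follow it backward, and set $r=\sigma$ and $w=\pm Q_k$.

**Lemma A.6.** *For both kinds of orbit, the following hold while $r\ge-\ell^2$.*

*(i) We have $w=O(\ell)$, and the negative part of $w$ is negligible. Once $|w|\le h$, it stays at most $2h$. For $r\le c\ell$, $w$ is negligible.*

*(ii) For $|\sigma|\le\ell^2$,*

$$x=\bar x_k+\bar v_k\sigma\pm I_k+O(\ell^3).$$

*The number $I_k$ is the same for both visits and both directions. It satisfies $I_k=(\iota\alpha_k+o(1))\ell_k^2$ for a constant $\iota>0$.*

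*Proof.* Let $\omega$ solve

$$
\omega'(r)=\Psi\big(\beta_k(r/\ell_k),1,\tanh G\omega\big),\qquad\omega(3\ell_k)=3\alpha_k\ell_k .
$$

It is positive and increasing. While $\omega$ exceeds any fixed positive multiple of $\ell$, its slope is $\alpha_k(1+\eta\zeta(r/\ell_k))+o(1)$. Hence, uniformly for $0\le q\le3$,

$$
\frac{\omega(\ell_kq)}{\alpha_k\ell_k}=\max\Big\{0,\ q-\eta\int_q^\infty\zeta\Big\}+o(1). \tag{8}
$$

The limit vanishes exactly on an interval $[0,q_0]$, where $0<q_0\le1/4$.

As long as $|w|\le5\alpha_k\ell_k$, we have $P_k=|\bar v_k|\sigma+O(\ell^2)$, and (F2) applies. By oddness, each step in the direction followed changes $w$ by

$$
-h\Psi(b_k,p,\tanh Gw)+O(h|\rho|),\qquad p=\tanh\big(G(|\bar v_k|r+O(\ell^2))\big).
$$

This expression is evaluated at the start of the step for incoming orbits, and at its end for outgoing orbits.

For $r\ge q_0\ell_k/4$, the quantity $1-p$ is negligible. The recursion is then the explicit or implicit Euler scheme for $\omega$, with error $O(h\ell)$ per step. The samples of $\omega$ obey the same scheme with error $O(h^2G)=O(h\ell)$. By (6), both Euler maps have derivative in $[0,1]$, so errors only add. Thus

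$$w=\omega(r)+O(\ell^2) \tag{9}$$

in this range. This also justifies the assumed bound on $w$. By (8), $w\ge c\ell$ for $r\ge\ell_k/3$, and $w=o(\ell)$ when $r$ reaches $q_0\ell_k$.

For $r\le\ell_k/3$, the term $\rho$ is negligible. Each step multiplies $w$ by $1-h\Lambda$ or $(1+h\Lambda)^{-1}$ and adds a negligible error, where

$$\Lambda=\Psi(b_k,p,\tanh Gw)/w=O(G).$$

These factors are positive. By (6), $\Lambda\ge0$ when $p\ge0$, and $\Lambda\ge c\min\{G,1/|w|\}$ when $p\ge1/2$.

Consequently $|w|$ falls below $1/G$ by $r=q_0\ell_k/2$, and is negligible by $r=q_0\ell_k/4$. Up to negligible errors, it does not increase while $p\ge0$. The final stretch, where $p$ may be negative, lasts $O(\ell^2)$. It amplifies $w$ by at most $e^{O(G\ell^2)}$, which leaves it negligible. This proves (i).

Since $\omega$ is increasing, (9) extends down to $r=0$. At the start of the orbit, $x=\bar x_k+\bar v_k\sigma\pm\alpha_k\sigma^2/2+O(\ell^3)$. Summing velocities in either direction gives (ii), with

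$$I_k=\int_0^{3\ell_k}\big(\alpha_kr-\omega(r)\big)\,dr.$$

Its asymptotic form follows from (8). ∎

**Step 4: joining and interleaving the passes.** Let $t_1^*<\dots<t_J^*$ be all visits to crossings, and let $n_j=\lfloor t_j^*/h\rfloor$. Introduce variables $d_j\in[-C_2\ell^3,C_2\ell^3]$ and time shifts $\theta_j=d_1+\dots+d_j$, with $\theta_0=0$.

Arc $0$ is the orbit of $u_0$ from $s_0$. For $j\ge1$, fix a sample time $t_m$ about halfway from $t_j^*$ to the next visit, or to $T$. Arc $j$ is the orbit that equals $z(t_m+\theta_j)$ at index $m$.

By (F1) and Gronwall's inequality in both directions, arc $j$ stays within $O(\ell^4)$ of $z(t_n+\theta_j)$ until Lemma A.6 applies. Let $X_j^{\rm in}$ and $X_j^{\rm out}$ be the positions of arcs $j-1$ and $j$ at index $n_j$. If this visit is to $p_k$, the lemma gives

$$
(X_j^{\rm out}-X_j^{\rm in})/\bar v_k=d_j+O(\ell^3). \tag{10}
$$

For small $\ell$, the implicit constant is independent of $C_2$. Fix $C_2$ larger than it.

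If $j$ and $j'$ are the visits to $p_k$ with positive and negative acceleration, the lemma also gives

$$
X_j^{\rm in}-X_{j'}^{\rm in}=(2\iota\alpha_k+o(1))\ell_k^2. \tag{11}
$$

Let $R_k$ be a point of $h\bar v_k(\mathbb Z+\frac12)$ nearest to $5\iota\alpha_k\ell^2$. Then (11) is below $R_k$ when $\ell_k=\ell$, and above it when $\ell_k=2\ell$.

The Poincaré–Miranda theorem [16] states that a continuous map from a box in $\mathbb R^D$ to $\mathbb R^D$ has a zero if each component has opposite signs on the corresponding pair of faces. It gives $d_j$ and $\ell_k$ for which every expression (10) is zero and every expression (11) equals $R_k$.

Join the arcs, using arc $j-1$ through index $n_j$ and arc $j$ afterward. The joined sequence satisfies $x_{n+1}=x_n+hv_{n+1}$ exactly. The torque it requires equals $u_0(s_n)$ except at the indices $n_j$. There the difference is negligible by Lemma A.6(i).

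**Step 5: separation.** We claim that states of the joined sequence at distinct times up to $T-\ell$ are at least $ch$ apart.

Since $\dot z\ne0$, on every sufficiently short time interval of fixed length, either $x$ or $v$ moves monotonically by at least $ch$ per step. Near a crossing, $x$ does so. If the curve is closed, its two ends are $c\ell$ apart because we stop at $T-\ell$. The sequence stays within $O(\ell)$ of $z$, so the only remaining pairs lie on different passes within $O(\ell)$ of a crossing.

Suppose that such a pair is less than $ch$ apart, with $c$ small. Their values of $\sigma$ differ by $O(\ell^2)$. If these values have opposite signs, both values of $w$ are negligible. Otherwise the two velocities lie on opposite sides of $\bar v_k$, up to negligible errors. In both cases, $|w|\le h$ at each state.

By Lemma A.6(i), $|w|\le2h$ from each state to its joining index. Each position is therefore within $O(h\ell)$ of its lattice $X_j^{\rm in}+h\bar v_k\mathbb Z$. The choice of $R_k$ offsets these two lattices by half a step. The positions thus differ by at least $h|\bar v_k|/4$, a contradiction.

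**Step 6: making the orbit exact.** Replace $a$ by $a+q$ in (7). The joined sequence becomes an exact rollout up to time $T-\ell$ if $q$ takes certain negligible values at the separated states.

Fix a real Schwartz function $\phi$ with $\phi(0)=1$ and $\hat\phi$ supported in the unit disc. By Step 5, a large constant $K$ ensures that

$$\sum_{m\ne n}\big|\phi(K(s_n-s_m)/h)\big|\le\tfrac12 .$$

Diagonal dominance gives an interpolant

$$q(s)=\sum_mc_m\phi\big(K(s-s_m)/h\big)$$

with negligible coefficients. Both $\sup|q|$ and the Lipschitz constant of $q$ are negligible. The corrected policy is therefore $O(G)$-Lipschitz. After time $T-\ell$, (F1) and Gronwall's inequality continue to control its rollout.

In the tanh case, each bump in $q$ is the image under $S$ of a translate and dilate of the function with Fourier transform $\hat\phi(\xi)\lambda(K|\xi|/(hG))$. By Lemma A.4, it is a mixture of mass $Ce^{C/(hG)}$. By (4), the mass of $q$ is at most

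$$Ch^{-1}e^{(C-cM)/(hG)}\le1$$

once $M$ is large.

Carathéodory's theorem now replaces each mixture by at most $N+1$ units, without increasing its mass or changing its values on the rollout. Formula (7) becomes a finite network with two hidden layers, with $\|W_1\|\le\sqrt2G$ and $\|W_2\|,\|W_3\|=O(1)$. For large enough $C_1$, the policy belongs to the required class in both cases.

By (F1), (F2), and the choice of $\eta$, the rollout is feasible. Its angle error is $O(\ell^2)$ on finitely many intervals of length $O(\ell)$, and $O(\ell^3)$ elsewhere. Hence $\mathcal E_y=O(\ell^5)$, which proves Proposition A.5. ∎

### A.5 Proof of Theorem 2.1

At an admissible crossing, the derivatives $(\bar v_k,\pm\alpha_k)$ are independent. Proposition A.3 gives the lower bound for $\mathcal E_y$. Proposition A.5 gives the upper bound for $\tau\le\tau_0$, and the zero policy gives it for $\tau>\tau_0$.

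We next check that $y=\sin t+\sin2t$ is admissible. We have $z(0)=(0,3)$ and $|\ddot y|\le5$. The acceleration $\ddot y=-\sin t\,(1+8\cos t)$ has no common zero with $\dot y=\cos t+2\cos2t$.

For $\sin d\ne0$, the equation $z(m+d)=z(m-d)$ is equivalent to

$$
\cos m+2\cos d\cos2m=0,\qquad \sin m\,(1+8\cos m\cos d)=0 .
$$

If the last factor vanishes, the first equation gives $2\cos^2m=-1$, which is impossible. Thus $\sin m=0$, and the only crossing has times $2\pi/3$ and $4\pi/3$. Its velocity is $-3/2$ and its accelerations are $\pm3\sqrt3/2$. Since $\mathcal L_y\le\mathcal E_y$, the spectral upper bound follows.

For the lower bound, (3) gives $\mathcal L_y=\mathcal E_{y'}$ for some $y'=\sin(t+\phi_1)+\sin(2t+\phi_2)$. We may assume that this loss is below a small constant. Lemma A.2 at $n=0$ shows that $\cos\phi_1+2\cos\phi_2$ is close to $3$. Both phases are then close to zero, so the uniform form of Proposition A.3 applies to $y'$. ∎

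### A.6 Proof of Theorem 3.1

**(a)** Suppose that there are feasible rollouts with $h\to0$, $\tau\to\infty$, and $\mathcal L_y\to0$. Along a subsequence, the minimizers in (3) converge. Rename their limit $y$. By Lemmas A.1 and A.2, its phase curve is a locally uniform limit on $[0,T)$ of trajectories of Lipschitz fields. The first components of these fields converge to $v$ on a fixed large square.

The minimal period of $y$ is $T/k_0$. After subtracting its mean, $y$ is orthogonal to $1$, $\cos k_0t$, and $\sin k_0t$. It therefore changes sign at least four times per period. Indeed, with only two sign changes, a combination of these three functions would have the same sign pattern, contradicting orthogonality. This is the classical Sturm–Hurwitz argument.

Thus every regular level near the mean is crossed upward at least twice per period. Two such branches cannot have equal speeds over an interval of levels. Otherwise their time difference would be constant, and analyticity would give a shorter period.

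Choose a regular level $x^*\ne y(0)$ with two different upward speeds. Since $k_0\ge2$, there are three upward passages in $(0,T)$ whose speeds, in time order, are $v',v'',v'$ with $v''\ne v'$.

A compact vertical segment in $\{x=x^*,\ v>0\}$ containing these points in its interior is eventually transverse to the approximating fields. Successive intersections of a planar trajectory with a transverse segment are monotone along that segment [17]. The approximating trajectories meet it at speeds tending to $v',v'',v'$, a contradiction.

**(b)** The classes increase with $L$. By Proposition A.5, it therefore suffices to approximate $y$ uniformly by an admissible signal. Shrinking and smoothing the control makes $y$ smooth and its torque inequality strict.

Next add $t^2p(t)$, where $p$ is a small polynomial of degree at most $8$. Hermite interpolation varies the second-order jets at any three distinct positive times independently. Each of the following events imposes more independent equations than it has free times:

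- a zero of $\dot z$;
- a double point with zero velocity or equal accelerations;
- a triple point;
- a second visit to an endpoint.

By Sard's theorem, almost every $p$ avoids them all and also gives $\ddot y(0)\ne0$. The curve then has finitely many double points, all transverse.

It remains to make their accelerations opposite. Near a double point at $\bar x$, write the two passes as $v^2/2=e_i(x)$. Their accelerations are $e_1'>e_2'$. Fix $0<\alpha<U-\kappa$. Replace $e_1'$ and $e_2'$ by convex combinations with $\alpha$ and $-\alpha$, respectively, using the weight $\zeta((x-\bar x)/r)$.

This changes their integrals on each side of $\bar x$ by $O(r)$. Cancel these changes with bumps of fixed width and height $O(r)$, supported away from $\bar x$. For small $r$, the difference $e_1-e_2$ is still strictly increasing, no new crossing appears, and the torque inequality remains strict.

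Later times shift by $O(r)$. Extending the original signal slightly beyond $T$ and then restricting to $[0,T]$ gives the required admissible approximation. ∎

### A.7 The Discussion of Assumptions

**The state is planar and the policy has no memory.** The lower bounds rest on the impossibility of crossings in a planar flow. They do not apply to the two-joint leg of [1] or to policies that observe time.

**The torque limit is a constraint.** For the Lipschitz class, this is equivalent to clipping the torque. For tanh networks, clipping destroys analyticity. Rollouts that rely on it are covered only by the Lipschitz lower bound.

**The upper bounds are existence results.** They use a fixed initial state and exact arithmetic, and the first layer of the tanh network has $O(N)$ units. We do not claim that these policies are robust to noise or that TDPO finds them. They show that the lower bounds cannot be improved beyond constant factors in the stated range.
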